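# Critical Sampling Rates for Analog-to-Digital Compression Without a Pre-Sampling Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian signal that is to be encoded at bitrate $R$ can be sampled at a sub-Nyquist rate $f_R$ with no added distortion, provided that analog filters first isolate the band retained by reverse water-filling. We ask what happens when there is no filter and only the sampling times can be chosen. Consider a noiseless signal whose bounded spectral density is positive almost everywhere on $[-W,W]$ and zero elsewhere, and whose retained band is $B_1<|f|<B_2$. We prove that the critical rate, over all sampling sets, is
$$\min\Big\{W+B_2,\ 2\sqrt{W^2-B_1^2}\Big\}.$$
Uniform sampling attains the first term, and no periodic pattern does better. The second term is approached by bursts of growing length, and any gain over the first term is necessarily ill-conditioned. We also find the critical rate when the samples must be at least $\delta<1/(2W)$ apart. For general retained sets we give upper and lower bounds, which show that a filter is needed to reach $f_R$ whenever $f_R<2W$. If the spectral density is positive almost everywhere on the real line, no finite rate suffices.

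## I. Introduction

The theorems of Shannon and Landau [1] give the number of samples per unit time needed to recover a bandlimited signal stably. Kipnis, Eldar and Goldsmith [2] found that this number drops when the samples are going to be compressed. In their analog-to-digital compression (ADX) setting, a stationary Gaussian signal is sampled and the samples are encoded using $R$ bits per unit time. An optimal code describes only the set $F_\theta$ of frequencies where the power spectral density (PSD) exceeds a water level $\theta$. Accordingly, the distortion-rate function (DRF) is attained at the sampling rate $f_R=|F_\theta|$.

The sampler in [2] begins with a bank of ideal analog filters, tuned to $R$, which removes everything outside $F_\theta$. Landau's theory has no filters: the sampling times do all the work. This raises the following question. How much of the saving in ADX is due to compression, and how much to the filters? That is, how many plain samples $X(t_j)$ are needed to attain the DRF?

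We answer this for noiseless signals with a bounded PSD that fills $[-W,W]$, when $F_\theta=\{B_1<|f|<B_2\}$. This covers, at every bitrate, each such PSD that is unimodal on $[0,W]$. The answer is $\min\{W+B_2,\,2\sqrt{W^2-B_1^2}\}$. For a low-pass spectrum it is the average of $f_R$ and the Nyquist rate, so exactly half of the saving survives. For a high-pass spectrum, every periodic pattern needs the full Nyquist rate at every bitrate, yet the critical rate tends to zero with $B_2-B_1$.

The two terms come from different mechanisms. A uniform sampler lets the discarded frequencies alias onto one another while keeping them off $F_\theta$. A burst of close samples acts like a list of derivatives, and these determine the edges of the spectrum before its center. The main work is the converse, which shows that no arrangement of samples, on any combination of scales, improves on the better of the two.

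We now relate this to earlier work. Distortion under uniform sampling was computed in [3], and sufficiency of the rate $W+B_2$ is the familiar dealiasing rule [4]. The converses for nonuniform sampling in [2], and for channel capacity in [5], allow preprocessing; for our question, [2] gives only the lower bound $f_R$. Sampling times for noisy periodic signals are optimized in [6], and bunched sampling for full recovery is studied in [7].

The region resolved by a burst of coalescing samples is the known saturated region of the discrete Chebyshev polynomials [8], [9]. For separated samples we use the commuting tridiagonal matrix of Grünbaum [10]. The associated Fourier submatrices are exponentially ill-conditioned [11]. Leverage-score bounds valid for arbitrary nodes appear in [12], but they do not give sharp thresholds of this kind. Our converse borrows para-orthogonal polynomials [13] and limits of translates, as used by Beurling [14] and, for Herglotz functions, in [15]. To our knowledge, neither the critical rate nor the extremality of bursts was known.

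Section II explains the phenomenon in finite dimensions. Section III formulates the problem, Section IV gives the results and examples, and Section V concludes. Proofs are in the Appendix.

## II. Pointwise Sampling of Finite Dimensional Signals

Identify $\mathbb C^n$ with the polynomials of degree less than $n$, so that the norm is the $L^2$ norm on the unit circle. Let $z_1,\dots,z_m$ be distinct points of the circle, and let $P(z)=\prod_j(z-z_j)$. Let $V$ be the subspace of multiples of $P$, and let $\Pi$ be the orthogonal projection onto $V$. Define
$$e(k)=\Pi_{kk},\qquad 0\le k<n .$$
If the coefficients of a polynomial are independent standard complex Gaussians, then $e(k)$ is the minimal mean squared error (MMSE) in estimating the $k$th coefficient from the $m$ values. For $m\le n$ we have $\sum_k e(k)=n-m$.

General linear measurements can make $e$ vanish at any $m$ indices. Point evaluations cannot. Since $z^{k-m}P\in V$,
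$$e(k)\ge \|P\|^{-2}\qquad (m\le k<n). \tag{1}$$
Exact recovery of the $k$th coefficient thus requires $m>k$. This is the source of the term $W+B_2$.

However, $\|P\|$ can be exponentially large. When the points coalesce, $P$ tends to $(z-1)^m$, whose coefficients are concentrated in the middle. The outer coefficients of the signal can then be estimated with a tiny, though nonzero, error. This is enough for compression, and it is the source of the second term.

## III. Problem Formulation and Preliminaries

### A. ADX with pointwise samples

Let $X(\cdot)$ be a real, centered, stationary Gaussian process with bounded integrable PSD $S$ and variance $\sigma_X^2>0$. Fix $0<R<\infty$. The DRF is given by
$$D_X(R)=\int\min\{S,\theta\}\,df,\qquad R=\frac12\int\log_2^+\frac S\theta\,df . \tag{2}$$
Put $F_\theta=\{S>\theta\}$ and $f_R=|F_\theta|$.

Let $I_T=[-T/2,T/2]$, and let $\Lambda\subset\mathbb R$ be locally finite. An encoder maps the values of $X$ on $\Lambda\cap I_T$ to $\lfloor TR\rfloor$ bits, from which a decoder produces $\hat X$. Denote by $D_T(\Lambda,R)$ the infimum of $T^{-1}\mathbb E\int_{I_T}(X-\hat X)^2dt$. As in [2], set
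$$D(\Lambda,R)=\liminf_{T\to\infty}D_T(\Lambda,R),\qquad d^+(\Lambda)=\limsup_{T\to\infty}\frac{\#(\Lambda\cap I_T)}{T}.$$
This is the noiseless model of [2] with the identity as its pre-sampling transformation.

A set is *$\delta$-separated* if its points are at least $\delta$ apart; $\delta=0$ imposes no restriction. The *critical pointwise rate* is
$$f_R^{\rm pt}(\delta)=\inf\{d^+(\Lambda):\ \Lambda\text{ is $\delta$-separated and } D(\Lambda,R)=D_X(R)\}.$$

### B. The retained band

Fix $W$ such that $|F_\theta\cap[0,W]|>0$. Let $\mathcal F$ be the closed support of Lebesgue measure restricted to $F_\theta\cap[0,W]$. Put $B_1=\min\mathcal F$ and $B_2=\max\mathcal F$. Let $\gamma$ be the length of the longest interval in $[B_1,W]\setminus\mathcal F$, or zero if there is none. For a single band, $\gamma=W-B_2$.

Throughout, $0\le\delta<1/(2W)$. Define
$$\Psi_\delta=\frac{2}{\pi\delta}\arccos\frac{\cos\pi\delta W}{\cos\pi\delta B_1}\quad(\delta>0),\qquad \Psi_0=\lim_{\delta\to0}\Psi_\delta=2\sqrt{W^2-B_1^2}.$$
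Thus $\Psi_\delta/2$ and $B_1$ are the legs of a right triangle with hypotenuse $W$, on a sphere of radius $1/(\pi\delta)$.

## IV. The Critical Pointwise Rate

### A. Main results

**Theorem 1 (achievability).** *Suppose that $S=0$ outside $[-W,W]$. For every $f_s>\min\{W+B_2,\Psi_\delta\}$ there is a uniformly discrete, $\delta$-separated set $\Lambda$ with $d^+(\Lambda)\le f_s$ and $D_T(\Lambda,R)\to D_X(R)$. The uniform set of rate $W+B_2$ also attains $D_X(R)$.*

**Theorem 2 (converse).** *Suppose that $S>0$ a.e. on $[-W,W]$. Let $\Gamma_T\subset I_T$ be finite $\delta$-separated sets such that $D_T(\Gamma_T,R)\to D_X(R)$ along a sequence $T\to\infty$. Then, along that sequence,*
$$\liminf \frac{\#\Gamma_T}{T}\ \ge\ \min\{2W-\gamma,\ \Psi_\delta\}.$$

The sets in Theorem 2 may depend on $T$. Hence, at any fixed rate below the bound, the excess distortion is bounded away from zero uniformly over all $\delta$-separated samplers.

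**Corollary 3 (critical rate).** *Suppose that $S>0$ a.e. on $[-W,W]$ and $S=0$ elsewhere. If $F_\theta=\{B_1<|f|<B_2\}$ up to a null set, then*
$$f_R^{\rm pt}(\delta)=\min\{W+B_2,\ \Psi_\delta\}.$$
*The same formula holds for any $F_\theta$ with $\gamma\le\max\{W-B_2,\,2W-\Psi_\delta\}$. For every $F_\theta$, we have $f_R^{\rm pt}(\delta)>f_R$ unless $f_R=2W$.*

*Proof.* Under the condition on $\gamma$, the two bounds coincide. For the last claim, note that $f_R\le2(W-B_1-\gamma)$. Moreover, $\Psi_\delta=2W$ if $B_1=0$, and $\Psi_\delta>2(W-B_1)$ otherwise, by (8) below. $\square$

In outline, both proofs reduce the problem to the errors $e(k)$ of Section II. For achievability, a tridiagonal matrix separates $V$ from its complement and forces $e(k)$ to be exponentially small near the band edges.

For the converse, we encode $V$ by one trigonometric polynomial with only real zeros. Some zeros are the samples, and the others count the dimension of $V$. Near a typical time this polynomial has a local bandwidth $w$, which limits the density of zeros of the second kind. The local bandwidths are limiting values of one holomorphic function whose mean is $W$. A superharmonic function then turns the local limits into a global one.

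### B. Discussion

Rates below $W+B_2$ require giving up both periodicity and stability.

**Proposition 4.** *Suppose that $S>0$ a.e. on $[-W,W]$, and let $\Lambda$ be uniformly discrete. Then $d^+(\Lambda)\ge W+B_2$ in each of the following cases.*

*(i) $\Lambda$ is periodic and $D(\Lambda,R)=D_X(R)$.*

*(ii) There is a constant $K$ such that $\int_{F_\theta}|\hat x|^2\le K\sum_{t\in\Lambda}|x(t)|^2$ for all $x\in L^2(\mathbb R)$ with spectrum in $[-W,W]$.*

When $\Psi_\delta<W+B_2$, periodic bursts at a rate above $\Psi_\delta$ nevertheless come exponentially close to the DRF as their length grows (Appendix B). They rely on the encoder seeing exact sample values, as it does in the model of [2].

### C. Examples

**Example 1 (triangular PSD).** Let $S(f)\propto(1-|f|/W)^+$. Then $B_1=0$ and $B_2=f_R/2$, so $f_R^{\rm pt}(\delta)=W+f_R/2$. Uniform sampling is optimal, and half the Nyquist rate is needed even as $R\to0$.

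**Example 2 (high-pass PSD).** Let $S(f)\propto f^2$ on $[-W,W]$. Then $B_2=W$, and
$$f_R^{\rm pt}(0)=\sqrt{f_R\,(4W-f_R)} .$$
For $B_1=0.8W$, the critical rate is $0.4W$ with filters and $1.2W$ without them. It is about $1.29W$ if the bursts may run at only twice the Nyquist rate. Every periodic pattern needs $2W$.

**Example 3 (Gauss–Markov PSD).** If $S>0$ a.e. on $\mathbb R$, Theorem 2 applies with $\delta=0$ and every large $W$. Since $\gamma\le W$, the bound tends to infinity. No pointwise sampler of finite rate attains the DRF at any $R>0$, although $f_R$ is finite.

## V. Conclusions

For a noiseless spectrum that fills an interval and has a single retained band, we determined the critical rate of ADX without a filter. It is achieved by the better of uniform sampling and burst sampling. Our bounds need not meet when $F_\theta$ has a long interior gap. That case remains open, as do spectra with disconnected support and the exact distortion below the critical rate.

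## Appendix

### A. From distortion to coefficients

For a finite set $\Gamma\subset I_T$, put $n=\lfloor2WT\rfloor$ and $W_T=n/(2T)$. Apply Section II to the distinct points among $e^{2\pi it/T}$, $t\in\Gamma$. Define $e_T(f)=e(k)$ for $f\in[-W_T+k/T,\,-W_T+(k+1)/T)$, $0\le k<n$, and $e_T=0$ elsewhere.

**Lemma 5.** *We always have $D_T(\Gamma,R)\ge D_X(R)$. If $S>0$ a.e. on $[-W,W]$ and $D_T(\Gamma_T,R)\to D_X(R)$ along a sequence $T\to\infty$, then $\int_{F_\theta}e_T\,df\to0$.*

*Proof.* Let $\varphi(\lambda)=\lambda-\theta-\theta\ln(\lambda/\theta)$ for $\lambda\ge\theta$, and $\varphi=0$ on $[0,\theta]$. This function is convex, $0\le\varphi'\le1$, and $\varphi'$ is $(1/\theta)$-Lipschitz.

Let $\tilde\Sigma$ be the covariance operator on $L^2(I_T)$ of $\tilde X=\mathbb E[X\mid X(\Gamma)]$. The distortion of a code is the MMSE plus its distortion for $\tilde X$. Apply Shannon's converse to the independent Gaussian components of $\tilde X$, using
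$$\min_{0<d\le\lambda}\{d+\theta\ln(\lambda/d)\}=\lambda-\varphi(\lambda).$$
This gives $TD_T\ge T\sigma_X^2-\operatorname{tr}\varphi(\tilde\Sigma)-2\theta TR\ln2$. By (2),
$$D_T-D_X(R)\ge\int\varphi(S)\,df-T^{-1}\operatorname{tr}\varphi(\tilde\Sigma). \tag{3}$$

For $\xi\in[-W_T,-W_T+1/T)$, put $f_k=\xi+k/T$. The functions $T^{-1/2}e^{2\pi if_kt}$, $k\in\mathbb Z$, form an orthonormal basis of $L^2(I_T)$. Let $X_\xi$ have independent complex Gaussian coefficients of variances $S(f_k)$ in this basis. Let $\Sigma_\xi$ be its covariance, and $K_\xi$ its conditional covariance given its values on $\Gamma$. The covariance function of $X$ is the uniform average over $\xi$ of those of the $X_\xi$.

A linear MMSE is a minimum of positive linear functions of the prior covariance, so it is concave and monotone in that covariance. Concavity gives
$$\tilde\Sigma\preceq T\int(\Sigma_\xi-K_\xi)\,d\xi .$$
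For $\epsilon>0$, monotonicity gives $K_\xi\succeq\epsilon\Pi_\xi$. Here $\Pi_\xi$ projects onto the vectors of $V$ supported on $\{k:S(f_k)\ge\epsilon\}$.

Since $\operatorname{tr}\varphi$ is monotone and convex [16], the right side of (3) is at least
$$\int\big[\operatorname{tr}\varphi(\Sigma_\xi)-\operatorname{tr}\varphi(\Sigma_\xi-\epsilon\Pi_\xi)\big]\,d\xi\ \ge0 .$$
The inequality $\varphi(b)\le\varphi(a)+\varphi'(a)(b-a)+(b-a)^2/(2\theta)$ passes to traces, by expanding in the two eigenbases. The integrand is therefore at least $\epsilon\operatorname{tr}(\varphi'(\Sigma_\xi)\Pi_\xi)-\epsilon^2n/(2\theta)$.

Also $\Pi_\xi\preceq\Pi$, and $\operatorname{tr}(\Pi-\Pi_\xi)\le\#\{0\le k<n:S(f_k)<\epsilon\}$. Hence
$$\int\varphi'(S)\,e_T\,df\le\frac{D_T-D_X(R)}{\epsilon}+\big|\{|f|\le W:S<\epsilon\}\big|+\frac{\epsilon W}{\theta}.$$
Let $T\to\infty$ and then $\epsilon\to0$. The claim follows because $0\le e_T\le \mathbf 1_{[-W,W]}$ and $\varphi'(S)>0$ on $F_\theta$. $\square$

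### B. Proof of Theorem 1

Write $X_A$ for the component of $X$ in a symmetric frequency set $A$.

**Lemma 6.** *Let $A$ be a symmetric finite union of bounded intervals that contains $F_\theta$ up to a null set. Let $\Lambda$ be periodic, and let $\rho^2$ be the MMSE of $X_A(t)$ given $X(\Lambda)$, averaged over a period. Then*
$$\limsup_T D_T(\Lambda,R)\le D_X(R)+4\sigma_X\rho+4\rho^2 .$$

*Proof.* The DRF of $X_A$ at rate $R$ is $D_A=D_X(R)-\int_{A^c}S$. By the source coding theorem [17, Sec. 9.7], there are codebooks $\mathcal C_T\subset L^2(I_T)$ of size $2^{\lfloor TR\rfloor}$ with $\mathbb E\operatorname{dist}(X_A,\mathcal C_T)^2\le T(D_A+o(1))$.

Let $\tilde X_A$ be the conditional mean of $X_A$ given $X(\Lambda\cap I_T)$. Martingale convergence and periodicity give $T^{-1}\mathbb E\|X_A-\tilde X_A\|^2\to\rho^2$.

Let $H$ project $L^2(I_T)$ onto the span of the $e^{2\pi ikt/T}$ with $k/T\in A$. We have $\sum_{k/T\in A}\operatorname{sinc}^2(Tf-k)\to\mathbf 1_A(f)$ a.e., boundedly. Therefore
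$$T^{-1}\mathbb E\|(1-H)X\|^2\to\int_{A^c}S,\qquad T^{-1}\mathbb E\|HX_{A^c}\|^2\to0 .$$

Encode the codeword $c$ nearest to $\tilde X_A$, and output $Hc$. Then $\|X-Hc\|^2=\|(1-H)X\|^2+\|H(X-c)\|^2$, and
$$\|H(X-c)\|\le\|HX_{A^c}\|+\operatorname{dist}(X_A,\mathcal C_T)+2\|X_A-\tilde X_A\| .$$
The limiting distortion is at most $\int_{A^c}S+(\sqrt{D_A}+2\rho)^2$. $\square$

*Uniform sampling.* At rate $W+B_2$, nothing aliases onto $A=(-B_2,B_2)$. So $\rho=0$, and Lemmas 5 and 6 apply. The spacing exceeds $\delta$.

*Burst sampling.* It remains to treat $\Psi_\delta<f_s<W+B_2$. By continuity in $\delta$, we may assume $\delta>0$. Then
$$\cos(\pi\delta f_s/2)\,\cos(\pi\delta B_1)<\cos(\pi\delta W). \tag{4}$$
For large $n$, set $\tau=n/(2W)$, $m=\lfloor f_s\tau\rfloor$ and $\alpha=2\pi\delta/\tau$. In each period $\tau$, sample at the $m$ times $j\delta$, where $j=-\frac{m-1}2,\dots,\frac{m-1}2$. Center the coefficient index too, so that $k=-\frac{n-1}2,\dots,\frac{n-1}2$. Then $V^\perp$ has the basis $\mathbf x_j=(e^{i\alpha jk})_k$.

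**Lemma 7.** *There are $\epsilon,c>0$ such that, for large $n$, $e(k)\le e^{-cn}$ whenever $|k|/\tau\ge B_1-\epsilon$.*

*Proof.* Put $c_n=\cos(\alpha n/2)$ and $c_m=\cos(\alpha m/2)$. Note that $\alpha n/2=2\pi\delta W<\pi$. Define a real symmetric tridiagonal matrix by
$$J_{k,k\pm1}=\cos\alpha(k\pm\tfrac12)-c_n,\qquad J_{kk}=-2c_m\cos\alpha k .$$
Its off-diagonal entries are positive, and their formula vanishes at the two ends of the index range. Expanding the cosines gives
$$J\mathbf x_j=\sum_\pm\big[\cos\alpha(j\pm\tfrac12)-c_m\big]\mathbf x_{j\pm1}-2c_n\cos(\alpha j)\,\mathbf x_j .$$
So $J$ preserves $V^\perp$, and hence $V$. Its spectrum on $V^\perp$ is that of the symmetric matrix $J'$ obtained by exchanging $m$ and $n$. Testing $J'$ on an alternating vector supported on $|j|\le\sqrt m$ gives
$$\lambda_{\min}(J')\le-2(1-c_m+c_n)+o(1). \tag{5}$$

A nonzero real vector $v\in V$ has at least $m$ sign changes. Otherwise, place points $y_1,\dots,y_r$, with $r<m$, at its sign changes. The vector
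$$\cos^{m-1-r}(\alpha k/2)\prod_{l}\sin\big(\alpha(k-y_l)/2\big)$$
lies in $V^\perp$ and has, up to an overall sign, the sign pattern of $v$. This is impossible.

A Jacobi matrix with positive off-diagonal entries has simple spectrum, and the eigenvector of its $l$th largest eigenvalue has $l-1$ sign changes [18]. Thus $V$ is spanned by the eigenvectors of the $n-m$ smallest eigenvalues. By (5), the positive matrix $M=7I-J$ is bounded below on $V$ by
$$\kappa=7+2(1-c_m+c_n)-o(1).$$

The absolute sum of row $k$ of $M$ is $7+2(1+c_m)\cos\alpha k-2c_n+o(1)$. This falls short of $\kappa$ by
$$8\big[\cos^2(\pi\delta W)-\cos^2(\pi\delta f_s/2)\cos^2(\pi\delta k/\tau)\big]+o(1).$$
By (4), the shortfall exceeds some $c'>0$ for $|k|/\tau\ge B_1-2\epsilon$, if $\epsilon$ is small.

Let $|k|/\tau\ge B_1-\epsilon$ and $r=\lfloor\epsilon\tau\rfloor$, and let $\mathbf b_k$ be the $k$th coordinate vector. Since $M$ is symmetric and tridiagonal,
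$$\kappa^r\sqrt{e(k)}\le\|M^r\mathbf b_k\|_2\le\|M^r\mathbf b_k\|_1\le(\kappa-c')^r .\qquad\square$$

Write $X(t)=\int e^{2\pi ift}dZ(f)$. For $|\xi|<1/(2\tau)$, let $d\mathbf Z(\xi)$ be the vector of increments $dZ(\xi+k/\tau)$. The spectral measures of the $m$ sample sequences $X(j\delta+\tau\mathbb Z)$ determine $(1-\Pi)\,d\mathbf Z$.

Take $A=\{B_1\le|f|\le W\}$, and estimate $X_A$ by substituting $(1-\Pi)\,d\mathbf Z$ for $d\mathbf Z$. Averaging over a period and using $|\Pi_{kl}|^2\le e(k)$ gives
$$\rho^2\le\int\sum_{k,l}\mathbf 1_A(\xi+k/\tau)\,|\Pi_{kl}|^2S(\xi+l/\tau)\,d\xi\le\sigma_X^2\,n\,e^{-cn}.$$
By Lemma 6, the excess distortion of these periodic sets is exponentially small in $n$.

*A single sampling set.* For each $l$, choose such a periodic set and an odd multiple $L_l$ of its period with $D_{L_l}\le D_X(R)+1/l$. Tile $[0,\infty)$ with $N_1$ copies of the first block, then $N_2$ copies of the second, and so on, where $N_lL_l\ge lL_{l+1}$. Reflect the result to the negative axis.

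Each burst is centered in its period and $m\delta<\tau$, so the resulting set is $\delta$-separated. Code each complete block in $I_T$ separately, and output zero on the incomplete blocks, whose total length is $o(T)$. This gives $d^+\le f_s$ and $D_T\to D_X(R)$. $\square$

### C. Proof of Theorem 2

Delete the last point of $\Gamma_T$, so that the set is $\delta$-separated on the circle $\mathbb R/T\mathbb Z$. This increases $\int e_T$ by at most $1/T$. Let $m$ be the number of remaining points and $N=n-m$. We may assume $N\ge1$. By Lemma 5, after passing to a subsequence, $N/T$ converges and $e_T\to0$ a.e. on $F_\theta$. We must show that
$$\lim N/T\le\max\{2W-\Psi_\delta,\ \gamma\}. \tag{6}$$

Fix $0<\eta<W-B_1$. Choose finitely many *test frequencies* $\beta\in\mathcal F\cap(0,W)$ with $e_T(\beta)\to0$, such that every point of $\mathcal F$ is within $\eta/2$ of one of them. The smallest, $\beta_1$, is at most $B_1+\eta$. For every $w\in(\beta_1,W]$ there is a test frequency $\beta<w$ with $w-\beta\le\gamma+\eta$.

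**Step 1: A polynomial with real zeros.** Multiplication by $z$ maps $V_0=\{v\in V:\deg v<n-1\}$ isometrically into $V$. Extend this map to a unitary operator $U$ on $V$. The map $v\mapsto zv-Uv$ vanishes on $V_0$, has rank one, and has norm at most $2$. Its range is spanned by a multiple $Q$ of $P$, of degree $n$ and norm one.

Let $u_1,\dots,u_N$ be an orthonormal eigenbasis of $U$, with eigenvalues $\zeta_j=e^{2\pi is_j/T}$. Then
$$(z-\zeta_j)u_j=c_jQ,\qquad c_j\ne0,\qquad\sum_j|c_j|^2\le4 .$$
The $\zeta_j$ are distinct, since otherwise two of the $u_j$ would be proportional. Each is a zero of $Q/P$. So the zeros of $Q$, with multiplicity, are the $m$ sample points and the $\zeta_j$. We call the $s_j$, and their translates by $T\mathbb Z$, the *nodes*.

Put $\Phi(t)=e^{-2\pi iW_Tt}Q(e^{2\pi it/T})$. After multiplying $Q$ by a phase, $\Phi$ is real on $\mathbb R$. It has only real zeros, spectrum in $[-W,W]$, and mean square one. Let $\Phi_\beta$ be the sum of its terms of frequency greater than $\beta$.

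The $k$th coefficient of $Q/(z-\zeta_j)$ is $\sum_{l>k}Q_l\zeta_j^{\,l-k-1}$. Hence, with $a_j=|c_j|\sqrt T/(2\pi)$,
$$\sum_ja_j^2\le \frac T{\pi^2},\qquad\sum_ja_j^2|\Phi_\beta(s_j)|^2=\frac{T\,e_T(\beta)}{4\pi^2}=o(T).$$
The functions $v_j(t)=T^{-1/2}u_j(e^{2\pi it/T})$ are orthonormal on $\mathbb R/T\mathbb Z$, and $\sum_j|v_j|^2\le n/T\le2W$. Up to constant phases and a common unimodular factor,
$$v_j(t)=\frac{a_j\Phi(t)}{(T/\pi)\sin(\pi(t-s_j)/T)} . \tag{7}$$

**Step 2: Most nodes are good.** Fix $L\ge1$, and let $\epsilon_T\to0$ slowly enough that $e_T(\beta)/\epsilon_T^2\to0$ for each test frequency. Call $s_j$ *good* if

- $a_j\le L$;
- $a_j|\Phi_\beta(s_j)|\le\epsilon_T$ for each test frequency $\beta$;
- at least $3/4$ of the energy of $v_j$ lies within distance $L$ of $s_j$.

The first two conditions fail for at most $T/(\pi L)^2+o(T)$ nodes per period.

For the third, write $d_j(t)$ for the circular distance from $t$ to $s_j$, and set $\Theta(t)=\frac{\pi^2}4\sum_{j:\,d_j(t)>L}a_j^2/d_j(t)^2$. Its integral over a period is at most $T/(2L)$. By (7),
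$$\sum_{j:\,d_j(t)>L}|v_j(t)|^2\le\min\{2W,\ \Phi^2\Theta\}\le\sqrt{2W}\,|\Phi|\sqrt\Theta .$$
By Cauchy–Schwarz, the left side has integral at most $T\sqrt{W/L}$. So the third condition fails for at most $4T\sqrt{W/L}$ nodes.

The number of bad nodes per period is thus $b_TT$, where $\limsup b_T=O(L^{-1/2})$. Also, since $\sum_j|v_j|^2\le2W$, a unit interval contains at most $\frac83W(2L+1)$ good nodes.

**Step 3: A superharmonic inequality.** We need a bounded continuous function $g\ge0$ on $\{\operatorname{Re}w\ge0\}$ and a constant $C\ge0$ with these properties:

- $g(w)=2w$ on $[0,B_1]$, $g$ is nonincreasing on $[B_1,W]$, and $g(W)=2W-\Psi_\delta$;
- $g(w)-C(2\operatorname{Re}w-1/\delta)^+$ is superharmonic for $\operatorname{Re}w>0$.

For $\delta=0$, take $C=0$ and $g(w)=2\operatorname{Re}\big(w-\sqrt{w^2-B_1^2}\big)$, and omit the terms involving $C$ below.

For $\delta>0$, set $g=0$ for $\operatorname{Re}w\ge1/(2\delta)$. On the strip $0\le\operatorname{Re}w\le1/(2\delta)$, set
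$$g=\operatorname{Re}(2w-\psi),\qquad\psi(w)=\frac2{\pi\delta}\arccos\frac{\cos\pi\delta w}{\cos\pi\delta B_1}.$$
In the right half-plane, $\operatorname{Re}\arccos$ is continuous, bounded and nonnegative. It is zero on $[1,\infty)$ and harmonic elsewhere, so it is subharmonic. Hence $g$ is bounded and superharmonic in the strip. It vanishes on both edges, so $g\ge0$. Moreover,
$$\psi'(w)=\frac{2\sin\pi\delta w}{\sqrt{\sin^2\pi\delta w-\sin^2\pi\delta B_1}} . \tag{8}$$
This is at least $2$ on $(B_1,W]$, strictly so if $B_1>0$. On the right edge of the strip it is real and at most $2/\cos\pi\delta B_1$. With $C=1/\cos\pi\delta B_1$, the horizontal slope of $g-C(2\operatorname{Re}w-1/\delta)^+$ drops across that edge. This proves superharmonicity.

Now let $h=\frac i{2\pi}\Phi'/\Phi$ in the upper half-plane. It is a holomorphic function of $z=e^{2\pi it/T}$ in the unit disc, with value $W_T$ at $z=0$. With $p_y(x)=y/(\pi(x^2+y^2))$,
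$$2\operatorname{Re}h(x+iy)=\sum_{\Phi(s)=0}p_y(x-s)>0 .$$

Let $x$ be uniform on $[0,T)$, and fix $y\ge1$. Below, $h$ is evaluated at $x+iy$. Let $\nu_y$ and $\nu'_y$ be the contributions of the good and bad nodes to this sum. Then $\mathbb E\nu'_y=b_T$ and $\mathbb E\nu_y=N/T-b_T$.

For $\delta>0$, the sample points contribute at most $1/\delta+1/(\pi y)$. So $Y=(2\operatorname{Re}h-1/\delta)^+$ satisfies
$$Y\le\min\{\nu_y,Y\}+\nu'_y+1/(\pi y).$$
Superharmonicity gives $\mathbb E g(h)\le g(W_T)+C\,\mathbb EY$. Combining these facts,
$$\frac NT\le g(W_T)+(1+C)b_T+\frac C{\pi y}+\mathbb E\,\Xi_y,\qquad\Xi_y=\nu_y-g(h)+C\min\{\nu_y,Y\}. \tag{9}$$
By Step 2, $\Xi_y$ is bounded uniformly in $T$, $x$ and $y\ge1$.

**Step 4: Local limits.** We use two facts about the Cartwright class [19, Lectures 16–17]. Let $u\not\equiv0$ be entire of exponential type with $\int|u|^2/(1+t^2)\,dt<\infty$, and let $[a,b]$ be the convex hull of its spectrum.

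(a) The function $u$ has $2(b-a)r+o(r)$ zeros in $|t|\le r$. By partial summation, its real zeros satisfy $\limsup_{y\to\infty}\sum_sp_y(s)\le b-a$.

(b) We have $\int|\ln|u||/(1+t^2)\,dt<\infty$. If $u$ has no zeros in the upper half-plane, then $\ln|u(x+iy)|=-2\pi ay+(p_y*\ln|u|)(x)$. Differentiation and dominated convergence then give $\frac i{2\pi}u'(iy)/u(iy)\to-a$ as $y\to\infty$.

Consider the random translates $\Phi(x+\cdot)$ and $\Phi_\beta(x+\cdot)$. Their squared norms in $L^2(dt/(1+t^2))$ have mean at most $\pi$. Entire functions of type at most $2\pi W$ with bounded such norms form a normal family. The translated counting measures of the good nodes are uniformly locally bounded.

By the theorems of Prokhorov and Skorokhod, we may therefore pass to a subsequence and couple the variables $x$ so that, almost surely, the norms converge, the functions converge locally uniformly, and the counting measures converge vaguely. Call the limit functions $\Phi^\infty$ and $\Phi^\infty_\beta$. The functions also converge as tempered distributions. Fix such a realization.

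*Case $\Phi^\infty\equiv0$.* If a good node stayed in a bounded window, then (7) and $a_j\le L$ would make the energy of $v_j$ near it tend to zero. This contradicts goodness. So $\nu_y\to0$, and $\limsup_T\Xi_y\le0$ for every $y$.

*Case $\Phi^\infty\not\equiv0$.* The limit is real and, by Hurwitz's theorem, has only real zeros. The convex hull of its spectrum is $[-w,w]$ for some $w\in[0,W]$.

Suppose that translated good nodes converge to a point $s$. Then $\Phi^\infty(s)=0$. By (7) and the energy condition, their $a_j$ stay bounded away from zero. Hence $\Phi^\infty_\beta(s)=0$ for every test frequency $\beta$.

Two different good nodes cannot converge to the same $s$. If they did, then on $[s-L-1,s+L+1]$ their functions $v_j$ would be asymptotically proportional, by (7). Their inner product over this window would have modulus at least $3/4-o(1)$. Over the rest of the circle it has modulus at most $1/4$, which contradicts orthogonality.

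The limit of the good nodes is thus a set $\mathcal Z$, without multiplicities, of common zeros of $\Phi^\infty$ and all the $\Phi^\infty_\beta$. Put
$$\varrho=\limsup_{y\to\infty}\sum_{s\in\mathcal Z}p_y(s).$$
Fact (a) gives $\varrho\le2w$.

The spectrum of $\Phi_\beta^\infty$ lies in $[\beta,W]$, and that of $\Phi^\infty-\Phi^\infty_\beta$ lies in $[-W,\beta]$. If $\beta<w$, it follows that $\Phi^\infty_\beta$ is nonzero and has spectrum in $[\beta,w]$. Fact (a) then gives $\varrho\le w-\beta$. In particular, $\varrho\le\gamma+\eta$ whenever $w>\beta_1$.

For fixed $y$, we have $h(x+iy)\to\frac i{2\pi}(\Phi^\infty)'(iy)/\Phi^\infty(iy)$ as $T\to\infty$. By (b), this limit tends to $w$ as $y\to\infty$. When $\delta>0$ we have $2w<1/\delta$, so the last term of $\Xi_y$ disappears. Therefore
$$\limsup_{y\to\infty}\limsup_{T\to\infty}\Xi_y\le\varrho-g(w).$$
If $w\le\beta_1$, the right side is at most
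$$\omega(\eta)=2(B_1+\eta)-g(B_1+\eta),$$
which is nonnegative and tends to zero with $\eta$. If $w>\beta_1$, it is at most $\gamma+\eta-g(W)$.

Apply the reverse Fatou lemma to (9), first as $T\to\infty$ and then as $y\to\infty$ through the integers. Both cases together give
$$\lim N/T\le g(W)+\max\{\omega(\eta),\ \gamma+\eta-g(W)\}+O(L^{-1/2}).$$
Letting $L\to\infty$ and $\eta\to0$ proves (6). $\square$

### D. Proof of Proposition 4

(i) Let $\Lambda$ have period $\tau$ and density $d$. Rounding $T$ up to a multiple $q\tau$ increases $D_T$ by at most $o(1)$. So Lemma 5 applies along such horizons. For them, $P(z)=P_0(z^q)$ with a fixed polynomial $P_0$, and $m=dT$. By (1), $e_T\ge\|P_0\|^{-2}$ on $[d-W_T,W_T)$. Hence $F_\theta\cap(d-W,W)$ is null, and $d\ge W+B_2$.

(ii) Suppose that $d^+(\Lambda)<\ell<W+B_2$. The lower uniform density of $\Lambda$ is then less than $\ell$. By Beurling's theorems [14], some weak limit $\Lambda'$ of translates of $\Lambda$ lies in the zero set of a nonzero entire function that is bounded on $\mathbb R$ and has spectrum in $[-\ell/2,\ell/2]$.

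Multiply this function by a narrowband sinc. We obtain a nonzero $x\in L^2$ that vanishes on $\Lambda'$ and whose spectrum has convex hull $[a,b]$, with $b-a<W+B_2$.

The assumed inequality is translation invariant and passes to $\Lambda'$. Apply it to $e^{2\pi ist}x(t)$ for $-W-a<s<W-b$. It gives $\hat x(\beta-s)=0$ for a.e. $\beta\in F_\theta$. By Fubini's theorem, for a.e. $\beta\in F_\theta$ the function $\hat x$ vanishes a.e. on $(\beta-W+b,\ \beta+W+a)$. For $\beta<W$ close to $B_2$, this interval contains $b$, which lies in the support of $\hat x$. This is a contradiction. $\square$
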